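# Weak Convergence with Two Integer Parameters for Bilevel Pseudomonotone Equilibrium Problems with Finite-Dimensional Solution Sets

Claude

*Autonomous unpublished manuscript*

In this paper, we study solvable bilevel equilibrium problems in a real Hilbert space. Both bifunctions are pseudomonotone and Lipschitz-type continuous, and they satisfy the usual convexity and weak semicontinuity conditions. We propose a self-adaptive extragradient algorithm with two integer parameters $k$ and $N$. If the solution set $\Omega$ is finite-dimensional, then for some $k\le\dim\Omega$ and all sufficiently large $N$, the whole sequence converges weakly to a solution. In a separable space one can take $k=\dim\Omega$. No error bound, strong monotonicity or uniqueness is assumed, but the threshold for $N$ depends on the problem.

We also prove matching negative results for deterministic black-box methods in separable spaces. If only $\dim\Omega\le K$ is known and the feasible set has dimension at least $K+2$, then $K+1$ sequences are necessary. In general, $N$ cannot be removed, finite dimensionality cannot be dropped, and the convergence cannot be made strong. Finally, an example disproves two weak convergence theorems stated by Li for this problem.

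## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f,g:H\times H\to\mathbb R$ vanish on the diagonal. For a bifunction $h$ and a set $D\subset H$, the solution set of the associated equilibrium problem is
$$EP(h,D)=\{x\in D: h(x,y)\ge0\ \ \forall y\in D\}.$$
The choice $h(x,y)=\langle G(x),y-x\rangle$ gives the solution set $VI(G,D)$ of a variational inequality. We consider the bilevel equilibrium problem (BEP for short):
$$\text{find }\bar x\in\Omega:=EP(f,S),\qquad\text{where } S:=EP(g,C).\tag{1}$$

For a single level, Quoc et al. [1] introduced the extragradient method. Yuying et al. [2] and Anh and An [3] obtained strongly convergent variants for the BEP (1) with strongly monotone $f$. Moudafi [4] treated monotone bifunctions by a proximal method under a condition on the iterates. Dinh and Muu [5] studied penalization for pseudomonotone bifunctions.

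For variational inequalities that are merely monotone at both levels, gap estimates are given in [6, 7]. Dvurechensky et al. [8] and Boţ et al. [9] proved weak convergence of averaged iterates under geometric conditions of Attouch–Czarnecki type on the lower level. For a convex upper objective, such a condition gives weak convergence of the iterates [10]. On the negative side, Zhang et al. [11] showed that zero-respecting methods cannot approximate the optimal bilevel value within a prescribed number of steps.

In 2022, Li [12] considered pseudomonotone $f$ and $g$ with no geometric condition. His method computes a point $t_n$ by a subgradient extragradient step for $g$ from $x_n$ with stepsize $\beta$, and then sets
$$\begin{cases}x_{n+1}=\operatorname{argmin}\{\lambda f(y_n,y)+\frac12\|y-x_n\|^2:y\in H_n\},\\ y_{n+1}=\operatorname{argmin}\{\lambda f(y_n,y)+\frac12\|y-x_{n+1}\|^2:y\in T_n\}.\end{cases}\tag{2}$$
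Here $T_n=\{z:\|z-t_n\|\le\|z-x_n\|\}$ and $H_n=\{z:\langle x_n-\lambda v_n-y_n,z-y_n\rangle\le0\}$, with $v_n\in\partial_2f(y_{n-1},y_n)$.

Theorem 1 of [12] asserts weak convergence to a solution for all small $\beta$ and $\lambda$. Theorem 2 of [12] asserts the same for self-adaptive stepsizes, and strong convergence is left open. The proofs use $f(y_n,x^*)\le0$ for $x^*\in\Omega$, which need not hold when $y_n\notin S$. Example 1 below shows that both theorems fail in $\mathbb R^2$.

In this paper, we determine when a theorem of this kind, with countably many parameter choices and no geometric condition, can be true.

1. Under hypotheses weaker than those of [12], Algorithm 1 generates a sequence whose weak cluster points are solutions. If $C$ is separable, it can be run so that every solution is a strong cluster point (Theorem 1).
2. If also $\dim\Omega<\infty$, Algorithm 2 turns this sequence into one that converges weakly to a solution, for some $k\le\dim\Omega$ and all large $N$ (Theorem 2). In $\mathbb R^d$ this adds no assumption on the problem.
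3. Among deterministic black-box methods in separable spaces, the number of values of $k$, the parameter $N$, the restriction $\dim\Omega<\infty$ and the weak topology are all unavoidable in general (Theorem 3).

To our knowledge, Theorem 2 is new even for monotone variational inequalities in $\mathbb R^d$.

Several ideas come from earlier work. We use the extragradient estimate of [1], half-spaces like $T_n$ from [12], and anchored projections in the manner of Haugazeau [13]. The negative results use a resisting oracle in the sense of Nemirovski and Yudin [14]. The role of dimension was suggested by computable analysis. There, nonempty convex sets described by negative information contain computable points in finite dimension [15, 16], but not always in infinite dimension [17]. The ideas of counting discrete advice [18] and of representing sets by cluster points [19] also come from that field. No theorem of [15–19] is used in the proofs.

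## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_D$ for the metric projection onto $D$. A cluster point is the limit of a subsequence. The dimension of a set is that of its affine hull.

**Definition 1.** A bifunction $h:H\times H\to\mathbb R$ is called

(i) *pseudomonotone on $D$* if $h(x,y)\ge0$ implies $h(y,x)\le0$ for $x,y\in D$;

(ii) *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$h(x,z)\le h(x,y)+h(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in H.$$

In the rest of this section, $D$ is nonempty, closed and convex. We assume that $h(x,x)=0$, that $h(\cdot,y)$ is weakly sequentially upper semicontinuous, and that $h(x,\cdot)$ is convex and lower semicontinuous. The following fact is standard.

**Lemma 1.** *If $h$ is pseudomonotone on $D$, then $EP(h,D)$ is closed and convex.*

*Proof.* The set $\{x\in D:h(y,x)\le0\ \forall y\in D\}$ is closed, convex and contains $EP(h,D)$. Let $x$ belong to it, let $y\in D$, and put $y_s=x+s(y-x)$ for $0<s<1$. Then $0=h(y_s,y_s)\le s\,h(y_s,y)$. Letting $s\to0$ gives $h(x,y)\ge0$, so the two sets coincide. □

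If $y$ minimizes $\mu h(u,\cdot)+\frac12\|\cdot-x\|^2$ over $D$, where $\mu>0$, then strong convexity gives
$$2\mu h(u,y)+\|y-x\|^2+\|z-y\|^2\le2\mu h(u,z)+\|z-x\|^2\quad\forall z\in D.\tag{3}$$

**Definition 2.** For $x\in H$ and $\mu>0$, the *extragradient step* $(y,t,r)=E(h,D,\mu,x)$ is given by
$$\begin{cases}y=\operatorname{argmin}\{\mu h(x,z)+\frac12\|z-x\|^2:z\in D\},\\ t=\operatorname{argmin}\{\mu h(y,z)+\frac12\|z-x\|^2:z\in D\},\\ r=(\|x-y\|^2+\|y-t\|^2)^{1/2}.\end{cases}$$
The step is *admissible* if $4\mu\,(h(x,t)-h(x,y)-h(y,t))\le r^2$.

For Lipschitz-type continuous $h$, every step with $4\mu\max\{c_1,c_2\}\le1$ is admissible.

**Lemma 2.** *(i) An admissible step satisfies*
$$\|t-z\|^2\le\|x-z\|^2-\tfrac12r^2+2\mu h(y,z)\quad\forall z\in D.\tag{4}$$

*(ii) Let $(y_n,t_n,r_n)=E(h,D_n,\mu_n,x_n)$ be admissible steps with $\inf\mu_n>0$, $r_n\to0$ and $x_n\rightharpoonup\bar x$. Then $y_n\rightharpoonup\bar x$, and $h(\bar x,z)\ge0$ for all $z\in\bigcap_nD_n$.*

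*Proof.* Add (3) for the minimizer $y$, tested at $t$, to (3) for the minimizer $t$, tested at $z$. This gives
$$r^2+\|t-z\|^2\le2\mu\big(h(x,t)-h(x,y)-h(y,t)\big)+2\mu h(y,z)+\|x-z\|^2,$$
and (i) follows.

In (ii), we have $\|x_n-y_n\|\to0$ and $\|x_n-t_n\|\to0$. By (4), $\mu_nh(y_n,z)\ge-\|t_n-x_n\|\,\|x_n-z\|$, and the right side tends to zero. Upper semicontinuity gives $h(\bar x,z)\ge0$. □

## 3. Main Results

We assume that $\Omega\ne\emptyset$ and that the following conditions hold:

(A1) $g$ is pseudomonotone on $C$, and $f$ is pseudomonotone on $S$;

(A2) $f(\cdot,y)$ and $g(\cdot,y)$ are weakly sequentially upper semicontinuous for each $y\in H$;

(A3) $f(x,\cdot)$ and $g(x,\cdot)$ are convex and lower semicontinuous for each $x\in H$;

(A4) $g$ and $f$ satisfy Definition 1(ii) with possibly unknown constants $c_1,c_2$ and $d_1,d_2$, respectively.

These follow from the conditions of [12], where pseudomonotonicity is required on all of $H$. By Lemma 1, $S$ and $\Omega$ are closed and convex.

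We begin with a finite procedure. Its stepsizes $\beta$ and $\lambda$ equal $1$ before the first call and are carried over from one call to the next.

> **Procedure $\mathcal P(a,\varepsilon,\delta)$**, for $a\in H$ and $\varepsilon,\delta>0$.
>
> *Initialization.* Put $D=C$, $Q=H$ and $x=a$.
>
> *Step 1.* Compute $(y,t,r)=E(f,D,\lambda,x)$ and $(u,v,\rho)=E(g,C,\beta,y)$. If either step is not admissible, halve its stepsize and quit without a result.
>
> *Step 2.* If $\rho>\delta$, replace $D$ by $D\cap\{z:\|v-z\|^2\le\|y-z\|^2-\delta^2/2\}$ and go to Step 1.
>
> *Step 3.* If $r\le\varepsilon$, return $x$. Otherwise replace $Q$ by $Q\cap\{z:\|t-z\|^2\le\|x-z\|^2-\varepsilon^2/4\}$. If $Q$ is empty or has been cut more than $1/\delta$ times, quit without a result. Otherwise put $x=P_Qa$ and go to Step 1.

By (A4), only finitely many halvings occur in total. Hence $\beta,\lambda\in[\underline\mu,1]$ for a constant $\underline\mu>0$ that depends only on $c_1,c_2,d_1,d_2$.

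**Lemma 3.** *(i) The inclusion $S\subset D$ always holds, and every call of $\mathcal P$ terminates.*

*(ii) If the points $z_n$ are returned by calls with tolerances $\varepsilon_n,\delta_n\to0$, then $\operatorname{dist}(z_n,C)\to0$ and every weak cluster point of $\{z_n\}$ lies in $\Omega$.*

*Proof.* (i) For $z\in S$, (A1) gives $g(u,z)\le0$. By (4), the cut in Step 2 therefore retains $z$.

Step 3 is executed finitely often in each call. While Steps 1 and 2 alternate, the function $\psi=2\lambda f(x,\cdot)+\|\cdot-x\|^2$ is fixed. Let $y,y'$ be two consecutive minimizers. Since $y'$ satisfies the new cut, $\|y-y'\|^2\ge\delta^2/2$. Then (3) gives $\psi(y')\ge\psi(y)+\delta^2/2$. All these values are at most $\psi(z)$ for a fixed $z\in S$, so the alternation is finite.

(ii) Let $y_n\in C$ be the last value of $y$ in the call that returns $z_n$. Then $\|z_n-y_n\|\le\varepsilon_n$. Suppose that $z_n\rightharpoonup\bar z$ along a subsequence. Then $y_n\rightharpoonup\bar z\in C$, and Lemma 2(ii) for $g$ gives $\bar z\in S$. Lemma 2(ii) for $f$, together with $S\subset D$, gives $\bar z\in\Omega$. □

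A cut in Step 3 may remove solutions, because $y$ need not lie in $S$. The next lemma shows that $P_\Omega a$ survives when $\delta$ is small.

**Lemma 4.** *For every $a\in H$ and $\varepsilon>0$, there is $\delta^*(a,\varepsilon)>0$ with the following property. Each call $\mathcal P(a,\varepsilon,\delta)$ with $\delta\le\delta^*(a,\varepsilon)$ that halves no stepsize returns a point $z$ with $\|z-a\|\le\operatorname{dist}(a,\Omega)$.*

*Proof.* Put $x^*=P_\Omega a$ and $R=\|x^*-a\|$. Consider executions of Step 3 with $\|x-a\|\le R$.

We first bound $y$ independently of $\delta$. By (A2) and weak sequential compactness of closed balls,
$$M:=\sup\{f(w,x^*):\|w-x^*\|\le1\}+d_1(2R+1)^2+d_2<\infty.$$
Suppose that $\ell:=\|y-x^*\|>1$, and put $w=x^*+(y-x^*)/\ell$. By (A4) and convexity,
$$f(x,x^*)\le f(x,w)+M\le(1-\ell^{-1})f(x,x^*)+\ell^{-1}f(x,y)+M.$$
Thus $f(x,x^*)-f(x,y)\le M\ell$. Now (3), with $z=x^*\in D$ and $\lambda\le1$, gives $\ell^2\le2M\ell+4R^2$. This is the required bound.

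Next, there is $\delta_1>0$ such that every such execution with $\delta\le\delta_1$ satisfies
$$f(y,x^*)\le\varepsilon^2/8.\tag{5}$$
Otherwise there would be executions with $\delta_n\to0$ whose points $y_n$ violate (5) and converge weakly to some $\bar y\in C$. Since $\rho\le\delta$ in Step 3, Lemma 2(ii) gives $\bar y\in S$. Hence $f(x^*,\bar y)\ge0$, and $f(\bar y,x^*)\le0$ by (A1). This contradicts (A2).

Now let $\delta\le\delta_1$. If $x^*\in Q$, then $\|x-a\|\le R$. If also $r>\varepsilon$, then (4) and (5) show that the next cut retains $x^*$. By induction, $x^*\in Q$ and $\|x-a\|\le R$ throughout the call.

Let $x'$ be the projection of $a$ onto $Q$ after a cut. The cut gives $\|x'-x\|^2\ge\varepsilon^2/4$, and so
$$\|x'-a\|^2\ge\|x-a\|^2+\|x'-x\|^2\ge\|x-a\|^2+\varepsilon^2/4.$$
Hence $Q$ is cut at most $4R^2/\varepsilon^2$ times. It suffices to take $\delta^*=\min\{\delta_1,(1+4R^2/\varepsilon^2)^{-1}\}$. □

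Since $\delta^*$ is unknown, the first algorithm revisits each anchor with smaller and smaller $\delta$. It keeps only the results that make definite progress.

> **Algorithm 1** (Extragradient method with records).
>
> *Initialization.* Choose anchors $\{a_i\}\subset H$ with $\liminf\|a_i\|<\infty$. Put $\kappa_i=+\infty$ for all $i$. For $j=1,2,\dots$ and $i=1,\dots,j$, perform the following steps.
>
> *Step 1.* Call $\mathcal P(a_i,1/i,1/j)$.
>
> *Step 2.* If the call returns a point $z$ with $\|z-a_i\|\le\kappa_i-1/i$, put $\kappa_i=\|z-a_i\|$ and append $z$ to the sequence $z_1,z_2,\dots$.

Constant anchors are allowed. We call the anchors *dense* if every point of $C$ is a strong cluster point of $\{a_i\}$. Such anchors exist when $C$ is separable.

**Theorem 1.** *Let (A1)–(A4) hold and $\Omega\ne\emptyset$. Algorithm 1 generates an infinite sequence $\{z_n\}$ with the following properties:*

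*(i) $\liminf\|z_n\|<\infty$ and $\operatorname{dist}(z_n,C)\to0$;*

*(ii) every weak cluster point of $\{z_n\}$ lies in $\Omega$;*

*(iii) if $a$ is a strong cluster point of $\{a_i\}$, then $P_\Omega a$ is a strong cluster point of $\{z_n\}$.*

*In particular, for dense anchors, the weak and strong cluster sets of $\{z_n\}$ both equal $\Omega$.*

*Proof.* Fix $i$. Once $\kappa_i$ is finite, each change lowers it by at least $1/i$. Thus the index $i$ appends only finitely many points. By Lemma 4, for all large $j$ the call returns a point within $\operatorname{dist}(a_i,\Omega)$ of $a_i$. Therefore $i$ appends at least one point, and the last one, $\hat z_i$, satisfies
$$\|\hat z_i-a_i\|\le\operatorname{dist}(a_i,\Omega)+1/i.\tag{6}$$
It follows that $\{z_n\}$ is infinite and that the indices $i\le j$ which produce $z_n$ tend to infinity. Now (i) and (ii) follow from (6) and Lemma 3(ii).

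Suppose that $a_i\to a$ along a subsequence. Along it, (6) gives $\limsup\|\hat z_i-a\|\le\operatorname{dist}(a,\Omega)$. By (ii) and weak lower semicontinuity of the norm, $\hat z_i\rightharpoonup P_\Omega a$ and $\|\hat z_i-a\|\to\|P_\Omega a-a\|$. Hence $\hat z_i\to P_\Omega a$. □

*Remark 1.* Suppose that $\delta_n\le\min\{1/n,\delta^*(a,1/n)\}$. The same argument shows that the points returned by $\mathcal P(a,1/n,\delta_n)$ converge strongly to $P_\Omega a$, whatever the dimension of $\Omega$. However, this requires an infinite sequence of problem-dependent parameters. We now replace that sequence by two integers.

Let $e_1,e_2,\dots$ be obtained from $z_1,z_2,\dots$ by the Gram–Schmidt process, omitting zero vectors, and let $H_0$ be their closed span. On $H_0$ we use the inner product
$$\langle x,y\rangle_*=\sum_j2^{-j}\langle x,e_j\rangle\langle y,e_j\rangle.$$
It is jointly weakly sequentially continuous, by dominated convergence. On the span of $z_1,\dots,z_n$ it is a finite sum determined by these points.

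For $\Delta=(p_0,\dots,p_k)\in H_0^{k+1}$, put
$$b(\Delta)=\frac1{k+1}\sum_{i=0}^kp_i,\qquad V(\Delta)=\det\big(\langle p_i-p_0,p_j-p_0\rangle_*\big)_{i,j=1}^k,$$
with $V=1$ when $k=0$. Then $V(\Delta)>0$ exactly when the vertices $p_i$ are affinely independent. In that case, let $\pi(\Delta,c)$ be the point of their affine hull nearest to $c\in H_0$ in the norm $\|\cdot\|_*$.

The function $V$ is weakly sequentially continuous. By Cramer's rule, so are the barycentric coordinates of $\pi(\Delta,c)$, as functions of $(\Delta,c)$ on the set where $V(\Delta)>0$.

The second algorithm projects the barycenter of an early large simplex onto the affine hull of a recent large simplex.

> **Algorithm 2** (Simplex selection).
>
> *Initialization.* Choose integers $k\ge0$ and $N\ge1$, and run Algorithm 1. For $n\ge N$, perform the following steps.
>
> *Step 1.* Put $R_n=1+\min_{N\le m\le n}\lceil\|z_m\|\rceil$. Call $(z_{m_0},\dots,z_{m_k})$ an *available simplex* with *date* $m_0$ if $N\le m_0<\dots<m_k\le n$ and all its vertices have norm at most $R_n$. If no available simplex has $V>0$, put $x_n=z_n$ and pass to the next $n$.
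>
> *Step 2.* Let $\nu_n$ be the largest number $2^l$, $l\in\mathbb Z$, such that some available simplex has $V\ge2^l$. Among the available simplices with $V\ge\nu_n$, let $\Delta_n$ be the one for which $(m_k,\dots,m_0)$ is lexicographically least.
>
> *Step 3.* Among the available simplices with $V\ge\nu_n/2$, let $\Delta_n'$ be one with the latest date, with ties broken by a fixed rule. Put
> $$x_n=\pi\big(\Delta_n',b(\Delta_n)\big).$$

**Theorem 2.** *Let (A1)–(A4) hold, and let $\Omega$ be nonempty and finite-dimensional. There are $k\in\{0,\dots,\dim\Omega\}$ and $N_0\in\mathbb N$ such that, for every $N\ge N_0$, the sequence $\{x_n\}$ generated by Algorithm 2 converges weakly to a point $\bar x_N\in\Omega$. Moreover:*

*(i) for dense anchors, this holds with $k=\dim\Omega$, and $\bar x_N$ lies in the relative interior of $\Omega$;*

*(ii) the convergence is strong if the bounded subsets of $C$ are relatively compact.*

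*Proof.* By Theorem 1, the integer $R=1+\liminf_m\lceil\|z_m\|\rceil$ is finite. Put $I=\{m:\|z_m\|\le R\}$, and let $\Gamma$ be the weak cluster set of $\{z_m\}_{m\in I}$. Then $\emptyset\ne\Gamma\subset\Omega\cap H_0$. Let $A$ be the affine hull of $\Gamma$, and take $k=\dim A$. Write $\pi_A$ for the projection onto $A$ in the norm $\|\cdot\|_*$.

Below, a simplex means a tuple $(z_{m_0},\dots,z_{m_k})$ with increasing indices in $I$. We use the following observation.

($*$) *Every sequence of simplices whose dates tend to infinity, and on which $V$ is bounded away from zero, has a subsequence that converges weakly, vertex by vertex, to some $\Delta\in\Gamma^{k+1}$ with $V(\Delta)>0$ and affine hull $A$.*

Indeed, the vertices are bounded, $V$ is weakly sequentially continuous, and any $k+1$ affinely independent points of $A$ have affine hull $A$.

Let $V_N$ be the supremum of $V$ over the simplices with date at least $N$. These numbers are finite and decrease to a limit $V_\infty$. Since $\Gamma$ contains $k+1$ affinely independent points, the continuity of $V$ gives $V_\infty>0$. Hence, for all large $N$,
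$$V_N<2V_\infty,\qquad 1+\min_{m\ge N}\lceil\|z_m\|\rceil=R.\tag{7}$$

We first prove convergence for each $N$ satisfying (7). For large $n$ we have $R_n=R$. From then on, the family of available simplices increases and exhausts the simplices with date at least $N$. Thus $\nu_n$ is eventually defined, nondecreasing and bounded. It is therefore eventually equal to a constant $\nu$, and
$$\nu\le V_N\le2\nu.$$
Simplices that become available later have a larger last index. Hence $\Delta_n$ is eventually equal to a fixed simplex $\Delta^N$. Its date is at least $N$, and
$$V(\Delta^N)\ge\nu\ge V_\infty/2.\tag{8}$$

By (7), $\nu/2\le V_N/2<V_\infty$. So there are simplices with $V\ge\nu/2$ and arbitrarily late dates. Consequently, the date of $\Delta_n'$ tends to infinity. By ($*$) and the continuity of the barycentric coordinates, every subsequence of $\{x_n\}$ has a further subsequence that converges weakly to
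$$\bar x_N:=\pi_A\big(b(\Delta^N)\big).$$
Therefore $x_n\rightharpoonup\bar x_N$.

Next, we show that for all large $N$ the point $\bar x_N$ lies in the interior of $\operatorname{conv}\Gamma$ relative to $A$. Suppose that this fails for infinitely many $N$. By (8) and ($*$), along a subsequence of these $N$ we have $\Delta^N\rightharpoonup\Delta$, where $\Delta\in\Gamma^{k+1}$ has affine hull $A$. Then
$$\bar x_N=\pi\big(\Delta,b(\Delta^N)\big)\longrightarrow\pi\big(\Delta,b(\Delta)\big)=b(\Delta).$$
This convergence is in norm, because the vertices of $\Delta$ are fixed and the barycentric coordinates converge. But $b(\Delta)$ is an interior point, relative to $A$, of the convex hull of the vertices of $\Delta$. Since $\bar x_N\in A$, this is a contradiction. As $\operatorname{conv}\Gamma\subset\Omega$, the main assertion follows.

For (i), Theorem 1 gives $\Omega\cap\{x:\|x\|<R\}\subset\Gamma$. Infinitely many $z_m$ have norm at most $R-1$, so $\Omega$ meets this open ball. Since $\Omega$ is convex, the intersection has the same affine hull as $\Omega$. Thus $A$ is the affine hull of $\Omega$, which proves (i).

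For (ii), the relation $\operatorname{dist}(z_m,C)\to0$ makes $\{z_m\}_{m\in I}$ relatively compact. The vertices in ($*$) then converge strongly, and hence so does $\{x_n\}$. □

*Remark 2.* One run of Algorithm 1 serves all pairs $(k,N)$. If only a bound $\dim\Omega\le K$ is known, we compute the $K+1$ sequences with $k=0,\dots,K$. This needs no further evaluation of $f$ or $g$.

We now specialize to bilevel variational inequalities.

**Corollary 1.** *Let $F,G:\mathbb R^d\to\mathbb R^d$ be Lipschitz continuous. Suppose that $G$ is pseudomonotone on $C$, that $F$ is pseudomonotone on $VI(G,C)$, and that $\Omega=VI(F,VI(G,C))\neq\emptyset$. Then Algorithm 2, with dense anchors and $k=\dim\Omega$, converges to a point of $\Omega$ for all sufficiently large $N$.*

*Proof.* Put $f(x,y)=\langle F(x),y-x\rangle$ and $g(x,y)=\langle G(x),y-x\rangle$. Conditions (A1)–(A3) are immediate. Condition (A4) follows from
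$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle$$
and the same identity for $g$. Apply Theorem 2. □

In the rest of this section, $H$ is separable. We show that the restrictions in Theorem 2 cannot be removed by changing the algorithm.

**Definition 3.** A *method* is a deterministic rule with complete knowledge of $C$ and $f$. At each step it chooses a point $q\in H$, receives the whole function $g(q,\cdot)$, and announces an output in $H$. Its choices may depend arbitrarily on the information received so far. It *solves* a problem if its outputs converge weakly to a point of $\Omega$.

With fixed parameters and initial data, Algorithm 2 and the algorithms of [12] are methods, after each iterate is repeated finitely many times.

We call the BEP (1) a *convex problem* if
$$f(x,y)=\langle b,y-x\rangle,\qquad g(x,y)=\langle\nabla\Phi(x),y-x\rangle,\qquad\Omega\ne\emptyset,$$
where $b\in H$, $\Phi$ is convex and differentiable, and $\nabla\Phi$ is $1$-Lipschitz and maps weakly convergent sequences to strongly convergent ones. Such problems satisfy (A1)–(A4), with both bifunctions monotone on $H$.

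**Lemma 5.** *Let $L_0$ be nonempty, bounded, closed and convex. Let $e\ne0$ be orthogonal to $L_0-L_0$, with $L_0+[0,1]e\subset C$. Suppose that in round $n=1,2,\dots$ we are given a point $q_n$ and a nonempty closed convex set $L_n\subset L_{n-1}$.*

*There is a rule that chooses a vector $G_n$ from the data of the first $n$ rounds and has the following property. For every infinite sequence of data, there are $\tau\in[0,1]$ and a function $\Phi$ as above such that*
$$\nabla\Phi(q_n)=G_n\ \ \forall n,\qquad VI(\nabla\Phi,C)=\bigcap_nL_n+\tau e.$$

*Proof.* Fix an injective compact self-adjoint operator $T$ with $\|T\|\le1$. We construct nested nondegenerate closed intervals $J_n$, compact convex sets $X_n=T(L_n+J_ne)$, and lower semicontinuous convex functions $\gamma_n\ge0$ with zero set $X_n$. Put $J_0=[0,1]$. Let $\gamma_0$ equal $0$ on $X_0$ and $+\infty$ elsewhere.

In round $n$, let $p_n'\in X_0$ minimize $\psi=\gamma_{n-1}+\frac12\|\cdot-Tq_n\|^2$. This point has a unique representation $T(l+se)$ with $l\in L_0$ and $s\in[0,1]$. Let $J_n$ be the left third of $J_{n-1}$ if that third misses $s$, and the right third otherwise. Then $p_n'\notin X_n$.

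Let $\eta_n$ be the largest number in $(0,1]$ with
$$\eta_n(\operatorname{diam}X_0)^2\le\gamma_m(p_m)\quad\text{for }1\le m<n.\tag{9}$$
Define
$$\gamma_n=\max\{\gamma_{n-1},\ \eta_n\operatorname{dist}(\cdot,X_n)^2\},\qquad p_n=\operatorname{argmin}\{\gamma_n+\tfrac12\|\cdot-Tq_n\|^2\},$$
and put $G_n=T(Tq_n-p_n)$.

For the construction to continue, we need $\gamma_n(p_n)>0$. Suppose instead that $p_n\in X_n$. Then $p_n\ne p_n'$, so $\alpha:=\psi(p_n)-\psi(p_n')>0$. For $p=p_n+\theta(p_n'-p_n)$ with small $\theta>0$,
$$\gamma_n(p)+\tfrac12\|p-Tq_n\|^2\le\psi(p_n)-\theta\alpha+\eta_n\theta^2\|p_n'-p_n\|^2<\psi(p_n).$$
Since $\psi(p_n)\le\gamma_n(p_n)+\frac12\|p_n-Tq_n\|^2$, this contradicts the definition of $p_n$.

Put $\gamma=\sup_n\gamma_n$. Its zero set is $\bigcap X_n\neq\emptyset$. We have $\gamma\ge\gamma_n$, and $\gamma(p_n)=\gamma_n(p_n)$ by (9). Hence $p_n=\operatorname{prox}_\gamma(Tq_n)$. Define
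$$\Phi(x)=\min_p\{\gamma(p)+\tfrac12\|p-Tx\|^2\}.$$
The Moreau envelope of a proper lower semicontinuous convex function $\gamma$ is convex and has the nonexpansive gradient $\mathrm{Id}-\operatorname{prox}_\gamma$ [20, Chapter 12]. Therefore $\nabla\Phi=T(\mathrm{Id}-\operatorname{prox}_\gamma)T$ has the required continuity properties, and $\nabla\Phi(q_n)=G_n$.

Finally, let $\bigcap J_n=\{\tau\}$. The function $\Phi$ is nonnegative, and its zero set is the nonempty subset $\bigcap L_n+\tau e$ of $C$. This set is therefore $\operatorname{argmin}_C\Phi=VI(\nabla\Phi,C)$. □

Given at most countably many methods, we run them in rounds according to a fixed schedule. One method takes one step in each round, and each method acts infinitely often.

**Lemma 6.** *Let $K\in\mathbb N\cup\{\infty\}$ and $\dim C\ge K+2$, and let such a family of methods be given. There are $K$ continuous affine functions $s_1,s_2,\dots$ on $H$ and, for each sequence $w=\{w_n\}$ in $[0,1]^K$, a convex problem $\Pi(w)$ such that:*

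*(i) the map $x\mapsto(s_j(x))_j$ is a bijection from the solution set of $\Pi(w)$ onto*
$$\prod_j\big[\liminf_nw_{n,j},\ \limsup_nw_{n,j}\big];$$

*(ii) the outputs in the first $n$ rounds on $\Pi(w)$ depend only on $w_1,\dots,w_n$.*

*Proof.* The linear span of $C-C$ is $\bigcup_{t>0}t(C-C)$. So there are $K+2$ pairs $a_j',a_j''\in C$ whose differences are nonzero and mutually orthogonal. Choose weights $\alpha_j>0$ with $\sum\alpha_j=1$ and $\sum\alpha_j(\|a_j'\|+\|a_j''\|)<\infty$. Put $c=\sum\alpha_ja_j'$, and name the vectors $\alpha_j(a_j''-a_j')$ as $e,v_0,v_1,\dots$. Then
$$c+[0,1]e+\sum_{j\ge0}[0,1]v_j\subset C.$$
Put $s_j(x)=\langle x-c,v_j\rangle/\|v_j\|^2$ and $f(x,y)=\langle v_0,y-x\rangle$.

Enumerate as $(j_i,I_i)$, $i\ge1$, all pairs of a coordinate of $[0,1]^K$ and a closed subinterval of $[0,1]$ with rational endpoints. Let $m_i(n)$ be the number of $l\le n$ with $w_{l,j_i}\notin I_i$. For $n\ge0$ and $s\in[0,1]^K$, put
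$$\phi_n(s)=1-\sum_i2^{-i-m_i(n)}\big(1-\operatorname{dist}(s_{j_i},I_i)\big).$$
These functions are continuous and convex, take values in $[0,1]$, and are nondecreasing in $n$. Hence the sets
$$L_n=\Big\{c+s_0v_0+\sum_{j\ge1}s_jv_j:\ s\in[0,1]^K,\ \phi_n(s)\le s_0\le1\Big\}$$
are nonempty, compact, convex and decreasing.

In round $n$, answer the query $q_n$ by $\langle G_n,\cdot-q_n\rangle$, with $G_n$ from Lemma 5. Let $\Pi(w)$ be the resulting problem. It is consistent with all the answers, and (ii) holds by construction.

The solutions of $\Pi(w)$ minimize $s_0$ over $\bigcap L_n+\tau e$. They correspond bijectively to the minimizers of $\lim_n\phi_n$. Up to a constant, this limit is a sum, with positive weights, of the terms $\operatorname{dist}(s_{j_i},I_i)$ for which $m_i(n)$ stays bounded. The rational closed intervals that eventually contain $w_{n,j}$ have intersection $[\liminf_nw_{n,j},\limsup_nw_{n,j}]$. So these terms vanish simultaneously exactly on the box in (i). □

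**Theorem 3.** *Let $H$ be separable.*

*(i) Let $1\le K<\infty$ and $\dim C\ge K+2$. For each $N\in\mathbb N$, let $\mathcal T_N$ be a family of $K$ methods. There is a convex problem with $\dim\Omega\le K$ such that, for infinitely many $N$, no member of $\mathcal T_N$ solves it.*

*(ii) Let $\dim C\ge3$. For every finite family of methods, there is a convex problem with $\dim\Omega=1$ that none of them solves.*

*(iii) Let $\dim C=\infty$. For every countable family of methods, there is a convex problem that none of them solves.*

*(iv) Let $C=H$ be infinite-dimensional. For every countable family of methods, there is a convex problem with a unique solution to which none of them converges strongly.*

*Proof.* (i) Apply Lemma 6 to all the given methods. Every $\Pi(w)$ has $\dim\Omega\le K$.

A *cell* is a pair $U=(\sigma,B)$, where $\sigma$ is a finite sequence in $[0,1]^K$ and $B$ is a product of $K$ nondegenerate closed subintervals of $[0,1]$. Let $[U]$ be the set of sequences that begin with $\sigma$ and then stay in $B$.

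For $0\le j\le K$, write $(\sigma',B')\preceq_j(\sigma,B)$ if the following hold:

- $\sigma'$ extends $\sigma$ by finitely many points of $B$, possibly none;
- $B'\subset B$;
- the first $j$ sides of $B'$ and $B$ coincide.

These relations are transitive, and $U'\preceq_jU$ implies $[U']\subset[U]$. Also, $\preceq_j$ implies $\preceq_{j-1}$ for $j\ge1$.

A method is *dead* at $U$ if it solves no $\Pi(w)$ with $w\in[U]$. Let $j\ge1$, and let $\ell$ be the length of the $j$th side of $U$. The method is *$j$-restless* at $U$ if every $(\sigma',B')\preceq_jU$ has the following property: some finite extension of $\sigma'$ by points of $B'$ makes the method produce, in the added rounds, two outputs whose values of $s_j$ differ by at least $\ell/4$. This is well defined by Lemma 6(ii).

A family is *$j$-defeated* at $U$ if each member is dead or, when $j\ge1$, $j$-restless there. All three properties pass to every $U'\preceq_jU$.

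*Claim 1. A method that is not $j$-restless at $U$ is dead at some $U''\preceq_{j-1}U$.*

Take $(\sigma',B')\preceq_jU$ for which the defining property fails. Extend $\sigma'$ within $B'$ until the method produces one more output $x$, and put $\xi=s_j(x)$. For every continuation in $B'$, all later outputs of the method have $s_j\in[\xi-\ell/4,\xi+\ell/4]$. Shrink the $j$th side of $B'$ to an interval disjoint from this one. By Lemma 6(i), the method is dead at the resulting cell.

*Claim 2. For every $U$ and $N$, there are $j\in\{0,\dots,K\}$ and $U'\preceq_jU$ such that $\mathcal T_N$ is $j$-defeated at $U'$.*

Start with $j=K$ and the cell $U$. If some member is neither dead nor $j$-restless at the current cell, apply Claim 1 to it and lower $j$ by one. Otherwise stop. Dead members remain dead, so all $K$ members are dead if $j=0$ is reached.

*Claim 3. There are $j$ and $U$ such that, for every $U'\preceq_jU$ and every $M$, some $\mathcal T_N$ with $N\ge M$ is $j$-defeated at some $U''\preceq_jU'$.*

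Suppose not. Starting from any cell $U_{-1}$, we can choose, for $j=0,\dots,K$ in turn, a cell $U_j\preceq_jU_{j-1}$ and a number $M_j$ such that no $\mathcal T_N$ with $N\ge M_j$ is $j$-defeated at any $U''\preceq_jU_j$. Apply Claim 2 to $U_K$ and $N=\max_jM_j$. For some $j$, the family $\mathcal T_N$ is $j$-defeated at a cell $U''\preceq_jU_K\preceq_jU_j$. This is a contradiction.

Take $j$ and $U$ from Claim 3, and build a $\preceq_j$-decreasing chain of cells starting at $U$. At stage $m$, first pass to a cell at which a family $\mathcal T_{N_m}$ with $N_m>N_{m-1}$ is $j$-defeated. Then lengthen the finite sequence so that every restless member of $\mathcal T_{N_1},\dots,\mathcal T_{N_m}$ produces a new pair of outputs whose values of $s_j$ differ by at least $\ell/4$. Add at least one term at each stage.

The resulting sequence $w$ belongs to $[U']$ for every cell $U'$ in the chain. On $\Pi(w)$, the dead members fail by definition. The restless members do not converge weakly, because $\ell$ is constant along the chain. This proves (i).

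(ii) Take $K=1$. As long as some member is neither dead nor $1$-restless at the current cell, apply Claim 1 to it. Each application adds a dead member, so the family becomes $1$-defeated after finitely many steps. Lengthen the sequence in stages as above, and also append both endpoints of the final interval $B$ at every stage. All members fail, and $\dim\Omega=1$ by Lemma 6(i).

(iii) Number the methods $j=1,2,\dots$ and use Lemma 6 with $K=\infty$. Put $w_1=0$. Put $w_{n+1,j}=1-w_{n,j}$ if method $j$ acts in round $n$ and its output $x$ satisfies $|s_j(x)-w_{n,j}|<1/3$. Otherwise put $w_{n+1,j}=w_{n,j}$. This recursion is legitimate by Lemma 6(ii).

If coordinate $j$ changes infinitely often, the outputs of method $j$ have $s_j<1/3$ infinitely often and $s_j>2/3$ infinitely often. If the coordinate is eventually equal to $\xi$, then $s_j=\xi$ on $\Omega$, while the late outputs of method $j$ have $|s_j-\xi|\ge1/3$. In both cases method $j$ fails.

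(iv) Choose an orthonormal family consisting of $e$ and $e_{j,i}$, $i,j\ge1$. Put $f(x,y)=\langle b,y-x\rangle$ with $b=-\sum_{i,j}2^{-i-j}e_{j,i}$. Answer the queries by Lemma 5, using the bounded closed convex sets
$$L_n=\Big\{\sum_j\sum_{i\ge m_j(n)}\alpha_{j,i}e_{j,i}:\ \alpha_{j,i}\ge0,\ \sum_i\alpha_{j,i}\le2^{-j}\ \ \forall j\Big\}.$$
Each counter $m_j$ starts at $1$. It increases by one after each round in which method $j$ gives an output $x$ with $\langle x,e_{j,m_j}\rangle>2^{-j-1}$. The unique solution is
$$\bar x=\tau e+\sum_{j:\ m_j(\infty)<\infty}2^{-j}e_{j,m_j(\infty)}.$$

If $m_j(\infty)=m<\infty$, all late outputs of method $j$ satisfy $\langle\bar x-x,e_{j,m}\rangle\ge2^{-j-1}$. If $m_j(\infty)=\infty$, infinitely many of its outputs satisfy $\langle x-\bar x,e_{j,i}\rangle>2^{-j-1}$ for some $i$. In both cases, $\|x-\bar x\|\ge2^{-j-1}$ for infinitely many outputs. □

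Theorems 2 and 3 give the following exact statements.

**Corollary 2.** *Let $H$ be separable, and consider the solvable problems on $C$ that satisfy (A1)–(A4).*

*(i) There is a countable family of methods such that each problem is solved by some member if and only if $\dim C<\infty$.*

*(ii) Let $1\le K<\infty$ and $\dim C\ge K+2$. Consider families $\mathcal T_1,\mathcal T_2,\dots$ of a common size such that each problem with $\dim\Omega\le K$ is solved by a member of $\mathcal T_N$ for all large $N$. The least possible size is $K+1$.*

*Remark 3.* Theorem 3(iii) and (iv) cover algorithms with finitely many real parameters that are claimed to converge on a nonempty open set of parameter values, even if that set depends on the problem. It suffices to apply them to the rational parameter values. Thus no such modification of (2) within Definition 3 converges, weakly or strongly, on all problems satisfying (A1)–(A4) in an infinite-dimensional separable space. For this class of methods, the strong convergence question in [12] has a negative answer, even when the solution is unique.

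## 4. Examples

Both examples are computed exactly. The first disproves Theorems 1 and 2 of [12].

**Example 1.** Let $H=C=\mathbb R^2$, $e=(0,1)$, and
$$f(x,y)=\langle e,y-x\rangle,\qquad g(x,y)=\langle x,y-x\rangle.$$
Then $S=\Omega=\{0\}$. All hypotheses of [12] hold with $c_1=c_2=1/2$ and arbitrary $d_1,d_2>0$. Hence every $\beta\in(0,1)$ and $\lambda>0$ is allowed in Theorem 1 of [12].

In (2), we have $t_n=(1-\beta+\beta^2)x_n$ and $x_{n+1}=P_{H_n}(x_n-\lambda e)=y_n$. With $\theta=1-\beta(1-\beta)/2$, the iteration becomes
$$x_{n+2}=P_{T_n}(x_{n+1}-\lambda e),\qquad T_n=\{z:\langle x_n,z\rangle\le\theta\|x_n\|^2\}.$$
Put $\kappa=\sqrt{(1-\theta)/(1+\theta)}$, $x_0=\frac\lambda2(\kappa,-1)$ and $y_0=x_1=\lambda(\kappa,-1)$. The next two iterates are
$$x_2=\tfrac\lambda2(-\kappa,-1),\qquad x_3=\lambda(-\kappa,-1).$$
Indeed, $\langle x_n,x_{n+2}\rangle=\theta\|x_n\|^2$ for $n=0,1$, and
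$$x_1-\lambda e-x_2=3x_0,\qquad x_2-\lambda e-x_3=\tfrac12x_1.$$
The recursion commutes with reflection in the vertical axis, so $x_{n+4}=x_n$ for all $n$. The stopping test is never met, and no cluster point is a solution.

For Algorithm 2 of [12], take $\beta_0\le2\mu$, where $\mu\in(0,1/4)$ is its input parameter. Here $f(x,z)-f(x,y)-f(y,z)=0$ and $c_1=c_2=1/2$, so neither stepsize changes. The same cycle occurs.

**Example 2.** Let $H=C=\mathbb R^4$ and
$$G(x)=\big(0,0,0,\operatorname{sign}(x_4)\exp(-1/x_4^2)\big),\qquad F(x)=\frac{(-x_2,x_1,0,1)}{1+\|x\|^2},$$
with $G(x)=0$ when $x_4=0$. Both maps are Lipschitz continuous, and $G$ is monotone. The map $F$ is pseudomonotone, since it is a monotone map multiplied by a positive function. We find
$$S=\mathbb R^3\times\{0\},\qquad\Omega=\{(0,0,s,0):s\in\mathbb R\}.$$

The map $F$ is not monotone on $S$: for $x=(1,0,0,0)$ and $y=(0,2,0,0)$, we have $\langle F(x)-F(y),x-y\rangle=-3/5$. The lower level has no Hölder error bound, because $\|G(x)\|=\exp(-1/\operatorname{dist}(x,S)^2)$ outside $S$. The solution set is unbounded. Nevertheless, Corollary 1 gives convergence with $k=1$ for all large $N$.

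## 5. Conclusion

Under (A1)–(A4), a bilevel equilibrium problem with a nonempty finite-dimensional solution set can be solved by a weakly convergent sequence that depends on two integers. No geometric condition on the lower level is needed. Theorem 3 shows that the restrictions in this result are unavoidable in general for deterministic black-box methods.

The result is qualitative. We give no convergence rate and no explicit value of $N_0$, and Theorem 3(ii) shows that no single value serves all problems. The algorithms also store a growing number of points and cuts. Whether bounded memory suffices remains open.
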